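# Following Changing Data Streams with the Powered Dirichlet Process: Exact Rates and the Best "Rich-Get-Richer" Exponent for Gaussian Location Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Powered Chinese Restaurant process gives the weight $n^r$ to a cluster of population $n$. It was motivated by streams whose topics change over time, yet it has no forgetting mechanism. We show that its exact posterior follows such streams all the same. We consider Gaussian location mixtures with known covariance, bounded true centres and a fixed concentration parameter, and we measure the worst-case average Kullback–Leibler prediction risk over $N$ independent observations. For every $r\ge0$ except the Dirichlet value $r=1$, this risk vanishes if and only if the number of changes is $o(\log N)$. A single change defeats every exchangeable model. For a fixed number $s\ge1$ of changes we find the exact order of the risk, up to a logarithm when $r=1/2$. The best power is $r^*=(s+3-\sqrt{s^2+6s+1})/4$, and no nondecreasing weight $g$ with $g(n)/n$ nonincreasing achieves a better exponent.

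## 1 Introduction

Bayesian nonparametric clustering usually rests on the Dirichlet process (DP), under which a cluster attracts observations in proportion to its population. Poux-Médard, Velcin and Loudcher [1] questioned this "rich-get-richer" rule. Their main example is a stream of messages, in which old and crowded topics can hide a new one. They proposed raising populations to a power $r$, which gives the Powered Chinese Restaurant process (PCRP).

It is not clear that this can solve their problem. The weight of an old topic never decreases, whatever the value of $r\ge0$. It is also not clear why an intermediate power should be better than $r=0$, or why a power should be better than another damping function.

We answer these three questions for Gaussian location mixtures. The key observation is that $K$ equal clusters holding $M$ observations have total weight $K^{1-r}M^r$. When $r\neq1$, the posterior can therefore change the weight of a topic by changing the number of clusters that represent it. We compute the cost of this mechanism and prove that no other seating arrangement is cheaper.

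## 2 Background

### 2.1 Motivation

The theory in [1] describes typical draws from the prior. A posterior is not confined to typical draws: a set of partitions with prior probability $e^{-o(N)}$ costs asymptotically nothing per observation. Whether the PCRP can follow a stream is thus a question about rare partitions, and the rate depends on how rare they are.

### 2.2 Previous works

**Dirichlet process.** DP mixtures are well understood for identically distributed data. See [2] for density estimation and [3] for recent results on the mixing measure and the clusters. The redundancy of exchangeable partition estimators is studied in [4].

**Uniform and powered processes.** The case $r=0$ is the Uniform process [5]. Lu, Li and Dunson [6] used $r>1$ to remove small clusters. They also introduced general weights $g(n)$ and singled out powers by scale invariance. Lee and Sang [7] compare partition priors by their balancedness. To our knowledge, no risk bound on changing data was known for the Uniform or powered processes.

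**Time-dependent models.** The usual way to handle change is to build deletion or decay into the prior [8,9,10]. Codes designed for piecewise stationary sources on a finite alphabet pay only $O(\log N)$ per change [11]. We do not claim that the PCRP competes with such methods. We determine what the seating rule achieves alone.

**Urns and tools.** The closest probabilistic precedent is Franchini's description of zero-cost trajectories in two-colour nonlinear urns [12]. Here the number of colours must grow with $N$, and we need the exact sublinear cost. We use Barron's variational approach to predictive risk [13], iterated rounding in the manner of Beck and Fiala [14], and the continuous-time embedding of Athreya and Karlin [15].

### 2.3 Contributions

Our results concern the exact posterior in the Gaussian location model of Section 3.

- For $r\ge0$, $r\ne1$, and a fixed number $s\ge1$ of changes, we give matching upper and lower bounds on the worst-case risk. A logarithmic gap remains only at $r=1/2$ (Theorem 1).
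- The best power lies strictly between $0$ and $1/2$. Its exponent is optimal among all sublinear seating rules (Theorem 2).
- Every $r\ge0$ other than $1$ follows $o(\log N)$ changes and no more in the worst case. Under $\beta$-Hölder drift, $0<\beta\le1$, its risk has exact order $(\log N)^{-2\beta}$. Exchangeable models fail in both settings (Theorem 3).

Section 5 derives a guarantee for online clustering.

## 3 The model

### 3.1 Seating rules and mixtures

A *seating rule* is a nondecreasing function $g:[1,\infty)\to(0,\infty)$, extended by $g(0)=0$. Let $N_k(t)$ be the population of table $k$ after $t$ clients, with tables numbered in order of opening. For a set $S$ of tables put $W_t(S)=\sum_{k\in S}g(N_k(t))$, and let $W_t$ be the weight of all tables. Client $t+1$ joins table $k$, or opens a new table, with respective probabilities
$$\frac{g(N_k(t))}{\alpha+W_t},\qquad \frac{\alpha}{\alpha+W_t}.$$
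The PCRP is the rule $g(n)=n^r$, $r\ge0$. A rule is *sublinear* if $g(x)/x$ is nonincreasing on $[1,\infty)$. Examples are $n^r$ with $r\le1$, $\log(1+n)$ and $\min(n,100)$. As in [1], the concentration $\alpha>0$ is fixed.

Let $\phi$ be the standard normal density on $\mathbb R^d$. Let $B$ and $B^+$ be the closed centred balls of radii $L>0$ and $L+1$. Tables receive independent centres $\vartheta_k\sim H$, where $H$ has a density bounded away from zero on $B^+$. Client $t$ sits at table $z_t$, has centre $\theta_t=\vartheta_{z_t}$, and produces $X_t\sim\phi(\cdot-\theta_t)$. We write $P$ for the resulting law of $(X_1,\dots,X_N)$.

### 3.2 Streams and risk

A *stream* is a sequence $\mathbf G=(G_1,\dots,G_N)$ of probability measures on $B$. Under $P_{\mathbf G}$, the observations are independent with densities $f_{G_t}=\phi*G_t$. Let $\hat f_t$ be the model's predictive density for $X_t$ given the earlier observations. By the chain rule, the average prediction risk is
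$$\mathcal R(\mathbf G)=\frac1N\sum_{t=1}^N\mathbb E_{\mathbf G}\,\mathrm{KL}(f_{G_t}\|\hat f_t)=\frac1N\mathrm{KL}(P_{\mathbf G}\|P).$$
We consider two worst-case risks.

- $\mathcal R_N(s)$ is the supremum over streams with $G_{t+1}\ne G_t$ for at most $s$ values of $t$.
- $\mathcal R_N^\beta$, for $0<\beta\le1$, is the supremum over streams with $\mathrm{TV}(G_t,G_{t'})\le(|t-t'|/N)^\beta$.

Throughout, $N\ge3$, $q=|1-r|$ and $b=\max(r,1/2)$. Positive constants $c,C$ may depend on $d,L,\alpha,H,g$. In Sections 4.3–4.5 they may also depend on $s$.

## 4 Properties of the powered mixture on changing data

### 4.1 The cost of a seating plan

In Sections 4.1 and 4.2, $g(n)=n^r$ with $r\ne1$. Put $\underline\phi(x)=\min_{\theta\in B^+}\phi(x-\theta)$. For a signed measure $\nu$ on $B^+$, define
$$\|\nu\|^2=\int(\phi*\nu)^2/\underline\phi .$$
The map $\theta\mapsto\phi(\cdot-\theta)$ extends to an entire map from $\mathbb C^d$ to $L^2(1/\underline\phi)$. On $B^+$ it is therefore bounded, Lipschitz, and within $C2^{-p}$ of its Taylor polynomial of degree $p$. For probability measures on $B^+$, the $\chi^2$ bound gives $\mathrm{KL}(f_G\|f_{G'})\le\|G-G'\|^2$.

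**Lemma 1.** *For every probability measure $G$ on $B$ and every $n\ge1$, there are $\mu_1,\dots,\mu_n\in B$ with $\|G-\frac1n\sum_i\delta_{\mu_i}\|\le C/n$.*

*Proof.* By approximation we may take $G$ finitely supported. We round the masses of $nG$ in stages $p=p_0,\dots,0$, where $(p_0+2)^d$ exceeds the number of atoms.

At stage $p$, as long as more than $(p+1)^d$ masses are non-integer, some nonzero perturbation of these masses preserves all moments of degree at most $p$. Follow it until one more mass becomes an integer. Stage $p$ changes at most $(p+2)^d$ masses, each by at most $1$. It therefore moves the measure by at most $C(p+2)^d2^{-p}$ in norm, and these errors are summable. At the end at most one mass is non-integer. Since the total is $n$, none is. ∎

A *plan* consists of $K$ *opening steps* in $\{1,\dots,N\}$, including step $1$, together with centres $\mu_k\in B$ and initial sizes in $[2^{-1/q},1]$. It defines real table sizes $x_k(t)$ as follows. At the $k$-th opening step, table $k$ appears with its initial size and nothing else changes. During any other step, called *free*, the existing sizes follow
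$$\dot x_k=x_k^r\Big/\sum_jx_j^r \tag{1}$$
for one unit of time. For a free step $t$, put
$$\pi_t(k)=x_k(t)-x_k(t-1),\qquad h_t=\int_{t-1}^t\Big(\sum_jx_j^r\Big)^{-1},\qquad e_t=\Big\|G_t-\sum_k\pi_t(k)\delta_{\mu_k}\Big\|.$$

**Proposition 1.** *For every stream and every plan,*
$$\mathrm{KL}(P_{\mathbf G}\|P)\le C\Big(K\log N+\sum_{t\text{ free}}(h_t+e_t^2)\Big).$$

*Proof.* We build a joint law $Q$ of centres, seats and data. For $k\le K$, draw $\vartheta_k$ uniformly within distance $1/N$ of $\mu_k$. Draw the other centres from $H$. Given the centres, the pairs $(z_t,X_t)$ are independent. At an opening step, $z_t$ is the new table and $X_t\sim f_{G_t}$. At a free step, $(z_t,X_t)$ has density
$$f_{G_t}(x)\,\frac{\pi_t(k)\phi(x-\vartheta_k)}{\tilde f_t(x)},\qquad \tilde f_t=\sum_k\pi_t(k)\phi(\cdot-\vartheta_k).$$
The data have law $P_{\mathbf G}$ under $Q$. It thus suffices to bound the divergence of $Q$ from the joint law of the model, which we do by the chain rule. The centres and the opening steps contribute at most $CK\log N$.

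Condition on the centres, fix a free step $t$, and put $e_t'=e_t+1/N$. Then $\mathrm{KL}(f_{G_t}\|\tilde f_t)\le Ce_t'^2$. We have $Q(z_t=k)=\pi_t(k)\tau_k$, where $\tau_k=\int\phi(\cdot-\vartheta_k)f_{G_t}/\tilde f_t$. The integrand is at least $c\underline\phi^2$. With the Cauchy–Schwarz inequality, this gives
$$c\le\tau_k\le C,\qquad|\tau_k-1|\le Ce_t'. \tag{2}$$

By the mean value theorem, $\pi_t(k)=h_t\xi_k^r$ for some $\xi_k\in[x_k(t-1),x_k(t)]$. Put $v_k=N_k(t-1)/\xi_k$. The model gives table $k$ the probability $\pi_t(k)v_k^r/(\alpha h_t+\sum_j\pi_t(j)v_j^r)$. Apart from $\mathrm{KL}(f_{G_t}\|\tilde f_t)$, step $t$ therefore contributes the expectation of
$$\log\Big(\alpha h_t+\sum_k\pi_t(k)v_k^r\Big)-\sum_k\pi_t(k)\tau_k\,r\log v_k\;\le\;\alpha h_t+Ce_t'^2+\sum_k\pi_t(k)F(v_k).$$
Here we used $\log y\le y-1$ and (2), and
$$F(v)=v^r-1-r\log v+(r\log v)^2\le C(v-1)^2(v^{-1}+v^r).$$

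Let $\bar e_{tk}=\sum_{i\le t}\pi_i(k)e_i'\big/\sum_{i\le t}\pi_i(k)$, where the sums run over free steps after table $k$ opens. Under $Q$, the variable $N_k(t-1)-1$ is a sum of independent Bernoulli variables. By (2), the mean of $N_k(t-1)$ is comparable to both $\xi_k$ and $x_k(t)$, and it differs from $\xi_k$ by at most $2+Cx_k(t)\bar e_{tk}$. The usual moment and Chernoff bounds give
$$\mathbb E(v_k-1)^4\le C\big(\bar e_{tk}^4+x_k(t)^{-2}\big),\qquad\mathbb E(v_k^{-2}+v_k^{2r})\le C.$$
Hence $\mathbb EF(v_k)\le C(\bar e_{tk}^2+1/x_k(t))$.

For each $k$, we have $\sum_t\pi_t(k)/x_k(t)\le C\log N$. Copson's weighted Hardy inequality [16] states that, for $w_i>0$ and $a_i\ge0$,
$$\sum_tw_t\Big(\frac{\sum_{i\le t}w_ia_i}{\sum_{i\le t}w_i}\Big)^2\le4\sum_tw_ta_t^2.$$
It gives $\sum_t\pi_t(k)\bar e_{tk}^2\le4\sum_t\pi_t(k)e_t'^2$. Summing over $k$ completes the proof. ∎

### 4.2 Plans that follow a stream

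We assign one generation of tables to each segment of the stream. When $r<1$, each generation has more tables than the last and dilutes it. When $r>1$, each generation has fewer and larger tables, and waits until its turn to take over.

Put $\omega(\eta)=\eta^{1/b}$ if $r\ne1/2$, and $\omega(\eta)=\eta^2\log(1/\eta)$ if $r=1/2$.

**Proposition 2.** *There is an integer $\lambda_0$ such that, for all integers $s\ge0$, $k_0\ge1$ and $\lambda\ge\lambda_0$,*
$$\mathcal R_N(s)\le C\Big(\frac{k_0\lambda^s\log N}{N}+\frac1{k_0^2}+\frac{\mathbf 1_{r<1}}{k_0^qN^r}+\omega(\lambda^{-q})\Big). \tag{3}$$
*Moreover, $\mathcal R_N^\beta\le C(\log N)^{-2\beta}$.*

*Proof.* Put $\eta=\lambda^{-q}$ and $K=k_0(1+\lambda+\dots+\lambda^s)\le2k_0\lambda^s$. A one-table plan shows that the risk is always bounded. We may thus assume $K\le N$, so that $s\le C\log N$.

Let the stream equal $G^{(j)}$ on segment $j=0,\dots,s$, allowing empty segments. Generation $j$ has $K_j\ge k_0$ tables of equal size, whose centres approximate $G^{(j)}$ as in Lemma 1. Write $M_j$ for its total size. Let $o_t$ be the part of the unit increment at free step $t$ that goes to generations other than that of the current segment. Then $e_t\le C(1/k_0+o_t)$. By Proposition 1, it remains to bound $\sum h_t$ and $\sum o_t^2$.

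For nonnegative numbers $\ell_j$, write $\bar\ell_j=\sum_{i<j}2^{i-j}\ell_i$. Note that $\sum\bar\ell_j\le\sum\ell_j$.

*Case $r<1$.* Take $K_j=k_0\lambda^j$ and initial sizes $1$. Open generation $j$ in consecutive steps, as soon as segment $j$ has begun and generation $j-1$ is complete, stopping at step $N$. At a free step of segment $j$, exactly the generations $0,\dots,j$ are present, and they are complete.

At time $t$ the sizes sum to $t$ and none exceeds $t/k_0$. Thus $\sum_kx_k^r\ge k_0^qt^r$, and $\sum h_t\le C(N/k_0)^q$.

Let $\ell_j$ be the final value of $M_j$, so that $\sum\ell_j=N$. During segment $j$, the weight of the older generations divided by that of generation $j$ is at most $O_j/M_j^r$. Here, by concavity and for $\eta\le1/2$,
$$O_j=\sum_{i<j}\eta^{j-i}\ell_i^r\le2\eta\,\bar\ell_j^{\,r}.$$
If $o$ is the instantaneous share of the older generations, then $\dot M_j=1-o$. Segment $j$ therefore contributes to $\sum o_t^2$ at most
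$$\int_0^{\ell_j}\frac{O_j^2\,dM}{M^r(O_j+M^r)}\le(\ell_j+\bar\ell_j)\int_0^1\frac{4\eta^2\,dx}{x^r(2\eta+x^r)}\le C(\ell_j+\bar\ell_j)\,\omega(\eta).$$
Summing over $j$ gives (3).

*Case $r>1$.* Take $K_j=k_0\lambda^{s-j}$ and open all tables in the first $K$ steps. Let $\ell_j$ be the length of segment $j$ plus $K_j$. Under (1), all the quantities $x_k^{-q}$ decrease at the same speed. Hence
$$M_j(u)=\big(\ell_j^{-q}+(K_ju)^{-q}\big)^{-1/q}$$
solves (1) when $\frac{d}{dt}u^{-q}=-q/\sum_kx_k^r$. Start at $u=1$, where the table sizes lie in $[2^{-1/q},1]$. The total size at time $t\ge K$ lies in $[t-K,t]$. It stays below $\sum\ell_j=N+K$, so $u$ stays finite and $\sum h_t\le1/q$. For all $u>0$,
$$M_i(u)\le K_iu,\qquad\ell_i-M_i(u)\le q^{-1}\ell_i^r(K_iu)^{-q}. \tag{4}$$

Call *phase $j$* the period in which the total size lies between $\sum_{i<j}\ell_i$ and $\sum_{i\le j}\ell_i$. All but $C(s+1)K\le CK\log N$ free steps lie entirely in the phase with the same index as their segment.

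For $1\le j\le s$, let $u_j>0$ solve $\sum_iM_i(u_j)=\sum_{i<j}\ell_i$. At $u_j$, the decreasing function $\sum_{i<j}(\ell_i-M_i)$ and the increasing function $\sum_{i\ge j}M_i$ have a common value $\Lambda_j$. Thus $\Lambda_j$ is at most their maximum at any other $u$. Choose $u$ by $K_ju=\kappa\bar\ell_j$, where $\kappa=\eta^{1/r}$. By (4) and $\ell_i\le2^{j-i}\bar\ell_j$,
$$\Lambda_j\le\max\Big\{q^{-1}\kappa^{-q}\bar\ell_j\sum_{n\ge1}(2^r\eta)^n,\ 2\kappa\bar\ell_j\Big\}\le C\kappa\bar\ell_j. \tag{5}$$
During phase $j$, the other generations gain at most $\Lambda_j+\Lambda_{j+1}$, with $\Lambda_0=\Lambda_{s+1}=0$. Hence $\sum o_t^2\le\sum o_t\le C(\kappa N+K\log N)$, which gives (3).

*Gradual drift.* Take $\lambda=\lambda_0$, $k_0=\lceil N^{1/4}\rceil$ and $s=\lfloor\log N/(4\log\lambda_0)\rfloor$, so that $K\le4\sqrt N$. Cut the stream into $s+1$ nearly equal segments, let $G^{(j)}$ be one of its values on segment $j$, and use the plans above. Let $M_{ij}$ be the gain of generation $i$ during the free steps of segment $j$. The Hölder condition and convexity give
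$$\sum_te_t^2\le CNk_0^{-2}+Cs^{-2\beta}\sum_{i,j}(1+|i-j|)^2M_{ij}.$$
The other terms of Proposition 1 are $O(N^{3/4})$. It suffices to show that the last sum is $O(N)$.

For $r<1$ and $i<j$, we have $dM_i\le\eta^{j-i}\ell_i^rM_j^{-r}dM_j$ during segment $j$. Thus $M_{ij}\le\eta^{j-i}(\ell_i+\ell_j)/q$, which suffices.

For $r>1$ and large $N$, all $\ell_j$ lie in $[\ell/2,2\ell]$, where $\ell=N/(s+1)$. If $\lambda_0$ is large, (5) gives $\Lambda_j\le\ell/4$. Then $M_{j-1}(u_j)\ge\ell/4$ and $M_j(u_j)\le\ell_j/2$. These imply $K_{j-1}u_j\ge\ell/4$ and $K_ju_j\le C\ell$. By (4), generation $i$ gains at most $C\ell e^{-c|i-j|}$ during phase $j$. The steps outside their own phase add $O(s^3K)=o(N)$ to the sum. ∎

### 4.3 What following a stream requires

The lower bounds use the following consequence of data processing. For every event $E$,
$$\mathrm{KL}(P_{\mathbf G}\|P)\ge P_{\mathbf G}(E)\log\frac1{P(E)}-\log2. \tag{6}$$

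Let $\chi(\theta)=\cos(\pi\theta^{(1)}/L)$, where $\theta^{(1)}$ is the first coordinate. Choose $a_{-1},a_0,a_1\in B$ with $\chi(a_i)=i$. The *colour* of $\theta\in\mathbb R^d$ is the element of $\{-1,0,1\}$ nearest to $\chi(\theta)$, with ties sent to $0$. Tables and clients have the colour of their centre.

**Lemma 2.** *For each colour $i$ there are bounded functions $\psi_i^\pm$ such that, for every $\theta$ and $X\sim\phi(\cdot-\theta)$,*
$$\mathbb E\psi_i^-(X)\le\mathbf 1\{\theta\text{ has colour }i\}\le\mathbb E\psi_i^+(X),$$
*with equalities at $\theta=a_{-1},a_0,a_1$.*

*Proof.* Take a polynomial $p$ with $p(j)=\mathbf 1_{j=i}$ and $p'(j)=0$ for $j=-1,0,1$. For large $C$, the functions $p(\chi)\pm C\chi^2(1-\chi^2)$ enclose the indicator and agree with it at the three points. Both are finite combinations of terms $\cos(w\theta^{(1)})$. Replace each such term by $e^{w^2/2}\cos(wx^{(1)})$. ∎

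Fix $s\ge1$ and a small constant $\delta>0$. Let $\epsilon=\epsilon_N\to0$ satisfy $\epsilon^2\ge N^{-1/2+\zeta}$ for some fixed $\zeta>0$. Put
$$m=\lfloor\epsilon^2N\rfloor,\qquad R=\delta m,\qquad K=\lfloor R/\log N\rfloor,\qquad\Delta=\lfloor N/(2s+3)\rfloor.$$
The *test stream* is $G_t=(1-\epsilon)\delta_{a_{\pm1}}+\epsilon\delta_{a_0}$. The sign flips after each time $t_j=(2j+1)\Delta$, $1\le j\le s$. The *anchors* are $0,\Delta,\dots,(2s+3)\Delta$ and the times $t_j\pm m$. A *window* is an interval $(t,t']$ between two anchors.

We embed the seating process in continuous time. Tables open at rate $\alpha$, and a table of population $n$ gains a client at rate $g(n)$. Let $T_t$ be the arrival time of client $t$, with $T_0=0$. Put
$$Y_k(t,t')=N_k(t')-N_k(t),\qquad A_k(t,t')=\sum_{i=t}^{t'-1}g(N_k(i))(T_{i+1}-T_i).$$

**Proposition 3.** *For any seating rule there is $c>0$, depending also on $\delta$ and $\zeta$, with the following property. If $N$ is large and $\mathcal R_N(s)\le c\epsilon^2$, then some trajectory of the first $N$ clients satisfies:*

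1. *At most $K$ tables are opened, and $T_N\le R$.*
2. *There are $D_k\ge1$ with $\sum_{k\le K}D_k\le R$ such that, for every anchor $t$ and every $t'\in[t,N]$,*
$$Y_k(t,t')\le2A_k(t,t')+D_k,\qquad A_k(t,t')\le2Y_k(t,t')+D_k.$$
3. *In every window $I$, the number of clients of each colour $i$ is within $2\sqrt{R|I|}$ of $\sum_{t\in I}G_t(\{a_i\})$.*

*Proof.* When $k$ tables exist, the next client opens a table with probability at most $C/k$. A union bound over the opening steps shows that more than $K$ tables appear with probability at most
$$\binom NK\frac{C^K}{K!}\le\Big(\frac{CN}{K^2}\Big)^K\le e^{-cR}.$$
If at most $K$ tables appear and $T_N>R$, then a Poisson process of rate $\alpha$ has at most $K=o(R)$ points in $[0,R]$. This also has probability at most $e^{-cR}$.

Fix an anchor $t$. By the strong Markov property and a random time change, the number of later arrivals at table $k$, excluding its founder, is $\Pi_k(A_k)$. Here the $\Pi_k$ are independent unit-rate Poisson processes. The variables
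$$\sup_{y\ge0}(\Pi_k(y)-2y)+\sup_{y\ge0}(y-2\Pi_k(y))$$
are independent and identically distributed in $k$, and have an exponential moment. Let $D_k$ be $1$ plus their sum over the boundedly many anchors. Since $K=o(R)$, a Chernoff bound for each anchor shows that property 2 fails with probability at most $e^{-cR}$.

Let $E$ be the event that, for all windows $I$ and all six functions $\psi$ of Lemma 2, the sum $\sum_I\psi(X_t)$ is within $\sqrt{R|I|}$ of its mean under the test stream. Let $E'$ be the same event with the model's conditional mean given $(\theta_t)$. By Hoeffding's inequality, $P_{\mathbf G}(E)\to1$, and $E'$ fails under the model with probability at most $e^{-cR}$. By Lemma 2, $E\cap E'$ implies property 3.

If no trajectory has all three properties, then $P(E)\le e^{-cR}$. By (6), the risk of the test stream is then at least a constant times $\epsilon^2$. ∎

Put $W_{\rm in}=W_{2\Delta}$ and $W_{\rm out}=W_{(2s+2)\Delta}$. The next result says that each change multiplies the total weight by a large factor, while the range of possible weights is limited.

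**Proposition 4.** *If $\delta$ is small enough and $N$ is large, every trajectory with properties 1–3 satisfies the following, with constants independent of $\epsilon$.*

- *(a) $W_{\rm out}\ge c\,\epsilon^{-s}W_{\rm in}$.*
- *(b) If $g$ is sublinear, then $W_{\rm in}\ge c\max\{\epsilon^{-2},g(\epsilon N)/\epsilon\}$ and $W_{\rm out}\le2Kg(N/K)$.*
- *(c) If $g(n)=n^r$ with $r>1$, then $W_{\rm in}\ge cK^{-q}N^r$ and $W_{\rm out}\le C\epsilon^qN^r$.*
- *(d) If $g(n)=n^r$ with $r>0$ and $r\ne1$, then $W_{\rm out}\ge c\,\epsilon^{-2rs}W_{\rm in}$.*

*Proof.* Take a window $I=(t,t']$ of duration $U=T_{t'}-T_t$. Suppose a set $S$ of tables gains $Y$ clients in $I$. Property 2 gives
$$Y\le2W_{t'}(S)U+R,\qquad W_t(S)U\le2Y+R. \tag{7}$$
Applying this to all tables, and using $R\le|I|/3$, we get
$$W_{t'}U\ge|I|/3,\qquad W_tU\le3|I|. \tag{8}$$
Hence, whenever $p|I|\ge2R$,
$$Y\ge p|I|\ \Rightarrow\ W_{t'}(S)\ge pW_t/12,\qquad Y\le p|I|\ \Rightarrow\ W_t(S)\le9pW_{t'}. \tag{9}$$
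For small $\delta$, the error in property 3 is at most $\epsilon\Delta/2$ in windows of length $\Delta$. In windows of length $m$ it is at most $2\sqrt\delta\,m$.

(a) The outgoing colour gains at least $\Delta/2$ clients in $(t_j-\Delta,t_j]$ and at most $\epsilon\Delta$ in $(t_j,t_j+\Delta]$. By (9), its weight at time $t_j$ lies between $W_{t_j-\Delta}/24$ and $9\epsilon W_{t_j+\Delta}$. Multiply the resulting inequalities over $j$.

(b) Colour $0$ gains at least $\epsilon\Delta/2$ clients in $(0,\Delta]$. A sublinear rule is subadditive, so this colour has weight at least $g(\epsilon\Delta/2)\ge cg(\epsilon N)$ at time $\Delta$. It gains at most $2\epsilon\Delta$ clients in $(\Delta,2\Delta]$, so (9) gives $W_{\rm in}\ge cg(\epsilon N)/\epsilon$. Next, (8) and $T_N\le R$ give $W_{\rm in}\ge c\epsilon^{-2}$. For the upper bound, sum $g(n)\le g(N/K)(1+nK/N)$ over the tables.

(c) The first bound is Jensen's inequality. Colour $0$ has at most $2\epsilon N$ clients at time $(2s+3)\Delta$, so its weight is then at most $(2\epsilon N)^r$. It gains at least $\epsilon\Delta/2$ clients in the preceding $\Delta$ steps. Now (9) gives the second bound.

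(d) Fix $t=t_j$ and write $W=W_t$. It suffices to prove
$$W_{t+\Delta}\ge c(N/m)^rW. \tag{10}$$
The idea is that a quick switch needs tables with a large weight and a small total population, and that such tables force further growth.

*Finding these tables.* Let $U^-$ and $U^+$ be the durations of $(t-m,t]$ and $(t,t+m]$. By (8), $U^+\le3m/W\le9U^-$. The incoming colour gains at most $2\sqrt\delta\,m$ clients in the first window. By (7), its weight at time $t-m$ is at most $5\sqrt\delta\,m/U^-$.

In the second window this colour gains at least $m/2$ clients. By (7), at most $C\sqrt\delta\,m$ of them join tables with $N_k(t+m)\le2N_k(t-m)$. At most $R$ join tables with $N_k(t+m)<D_k$. For small $\delta$, the set
$$S=\{k:\ N_k(t+m)>2N_k(t-m),\ N_k(t+m)\ge D_k\}$$
therefore gains at least $m/4$ clients in $(t,t+m]$. By the definition of $S$ and (9),
$$\sum_{k\in S}N_k(t+m)\le4m,\qquad W_{t+m}(S)\ge W/48. \tag{11}$$

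Let $k\in S$ and $n=N_k(t+m)$. Since $D_k\le n$, property 2 gives $A_k(t+m,t')\le2N_k(t')$ for $t'\ge t+m$. From then on, the table spends a time at most $4(2^in)^{1-r}$ at populations in $[2^in,2^{i+1}n)$. Let $U$ be the duration of $(t+m,t+\Delta]$. Summing over $i$ gives
$$U\le CN_k(t+\Delta)^q\quad(r<1),\qquad U\le CN_k(t+m)^{-q}\quad(r>1). \tag{12}$$

*Case $r<1$.* By (11) and concavity, $W/48\le|S|^q(4m)^r$. Some $k\in S$ has $N_k(t+\Delta)\le N/|S|$. Thus (12) gives $U\le CN^qm^r/W$, and (8) gives (10).

*Case $r>1$.* By (11), some $k\in S$ has $N_k(t+m)^q\ge cW/m$. With (12) and the bound on $U^+$, this gives $T_{t+\Delta}-T_t\le\sigma:=C_1m/W$ for a constant $C_1$. Define $y$ by $2^{r+1}y^q\sigma=1$. Call a table *large* if $N_k(t+\Delta)\ge y$.

For a table that is not large, $Y_k=Y_k(t,t+\Delta)$ satisfies
$$Y_k\le2\sigma(N_k(t)+Y_k)^r+D_k\le2^r\sigma N_k(t)^r+Y_k/2+D_k.$$
Together these tables gain at most $2^{r+1}\sigma W+2R\le Cm=o(\Delta)$ clients. The large tables therefore gain at least $\Delta/2$.

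A large table either has $N_k(t)\ge y$, or first reaches population at least $y$ at some $t'\le t+\Delta$ with $A_k(t,t')\le y^r\sigma\le y/4$. In both cases $N_k(t)+D_k\ge y/2$. The number of large tables is thus at most $W(4/y)^r+4R/y\le Cm/y$. By Jensen's inequality,
$$W_{t+\Delta}\ge(\Delta/2)^r(Cm/y)^{-q}\ge c(N/m)^rW.\qquad∎$$

### 4.4 Exact risk for a fixed number of changes

**Theorem 1.** *Consider the PCRP with $r\ge0$, $r\ne1$, and fix $s\ge1$. Put*
$$\gamma_1=\frac32+\frac{s\max(r,1/2)}{|1-r|},\qquad\gamma_2=2-r+\frac s2,$$
$$\rho_N=\begin{cases}\Big(\dfrac{\log N}{N}\Big)^{1/\gamma_1}+\Big(\dfrac{(\log N)^{1-r}}{N}\Big)^{1/\gamma_2},&r<1/2,\\[3mm]\Big(\dfrac{\log N}{N}\Big)^{1/\gamma_1},&r\ge1/2.\end{cases}$$
*For $r\ne1/2$ and large $N$, we have $c\rho_N\le\mathcal R_N(s)\le C\rho_N$. For $r=1/2$, the same holds with the upper bound $C\rho_N\log N$.*

*Proof.* For the upper bound, put $\epsilon^2=\rho_N$ and apply (3) with
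$$\lambda=\lceil\epsilon^{-2b/q}\rceil,\qquad k_0=\lceil\epsilon^{2+2sb/q}N/\log N\rceil.$$
Since $\epsilon^{2\gamma_1}\ge\log N/N$, we have $k_0\ge1/\epsilon$. The first two terms of (3) are thus $O(\epsilon^2)$. So is the last, up to a factor $\log N$ when $r=1/2$. The third term is at most $\epsilon^2$ provided $\epsilon^{2(1+q+sb)}\ge(\log N)^q/N$. This holds because $1+q+sb$ equals $\gamma_2$ when $r<1/2$, and is at most $\gamma_1$ when $1/2\le r<1$.

For the lower bound, put $\epsilon^2=c_1\rho_N$. This choice is admissible in Section 4.3, since $\gamma_2>2$ when $r<1/2$ and $\gamma_1>2$ when $r\ge1/2$. If $\mathcal R_N(s)\le c\epsilon^2$, then Propositions 3 and 4 apply. Parts (a) and (d) give $W_{\rm out}\ge c\epsilon^{-2sb}W_{\rm in}$. With (b) or (c), we obtain
$$K\ge c\,\epsilon^{-1-2sb/q},\qquad\text{and, if }r<1/2,\qquad K^qN^r\ge c\,\epsilon^{-2-s}.$$
Since $K\le\epsilon^2N/\log N$, these inequalities force $\epsilon^2\ge c_2\rho_N$, with $c_2$ independent of $c_1$. Taking $c_1<c_2$ gives a contradiction. ∎

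### 4.5 The best seating rule

Call $\limsup_N\log\mathcal R_N(s)/\log N$ the *risk exponent* of a rule.

**Theorem 2.** *Fix $s\ge1$, and put*
$$r^*=\frac{s+3-\sqrt{s^2+6s+1}}4\in\Big(0,\frac12\Big),\qquad\gamma^*=2-r^*+\frac s2.$$
*Among all powers $r\ge0$, the risk exponent is uniquely minimized at $r^*$, where it equals $-1/\gamma^*$. No sublinear seating rule has a smaller risk exponent.*

*Proof.* On $[0,1)$, the function $3/2+s/(2(1-r))$ increases and $2-r+s/2$ decreases. They meet at $r^*$, with common value $\gamma^*\in(2,3/2+s)$. For $r\ge1/2$, $r\neq1$, we have $\gamma_1\ge3/2+s$. The first claim follows from Theorem 1 and, for $r=1$, from Theorem 3(c) below, whose proof is independent.

Suppose a sublinear rule $g$ has a smaller exponent. Then $\mathcal R_N(s)=o(N^{-1/\gamma})$ for some $\gamma\in(2,\gamma^*)$. Apply Propositions 3 and 4 with $\epsilon^{-2}=n=N^{1/\gamma}$. We have $K\le N/n$, so sublinearity gives $Kg(N/K)\le n^{\gamma-1}g(n)$. By parts (a) and (b), for all large $N$,
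$$n^{s/2}\max\{n,\ n^{1/2}g(n^{\gamma-1/2})\}\le Cn^{\gamma-1}g(n).$$

Let $\bar r=\limsup_{x\to\infty}\log g(x)/\log x\in[0,1]$. By monotonicity of $g$, this upper limit is the same along $x=N^a$ for every $a>0$. Taking logarithms and upper limits gives
$$\gamma\ge2-\bar r+s/2,\qquad(\gamma-3/2)(1-\bar r)\ge s/2.$$
Thus $\bar r<1$, and $\gamma$ is at least the maximum at $\bar r$ of the two functions in the first paragraph. That maximum is at least $\gamma^*$, a contradiction. ∎

For one change, the worst-case risks are as follows, up to logarithms.

| $r$ | $0$ (Uniform) | $r^*=1-1/\sqrt2$ | $1/2$ | $0.9$ | $1$ (DP) | $2$ |
|---|---|---|---|---|---|---|
| Risk | $N^{-2/5}$ | $N^{-0.453\ldots}$ | $N^{-2/5}$ | $N^{-2/21}$ | constant | $N^{-2/7}$ |

### 4.6 Many changes and gradual drift

**Theorem 3.** *Consider the PCRP with $r\ge0$, $r\ne1$, and let $0<\beta\le1$.*

- *(a) $\mathcal R_N(s_N)\to0$ if and only if $s_N=o(\log N)$.*
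- *(b) $\mathcal R_N^\beta$ has exact order $(\log N)^{-2\beta}$.*
- *(c) If $P$ is replaced by any exchangeable law of $(X_1,\dots,X_N)$, possibly depending on $N$, then $\mathcal R_N(1)\ge c$ and $\mathcal R_N^\beta\ge c$ for large $N$.*

*The lower bounds in (a) and (b) hold for every seating rule of at most polynomial growth.*

*Proof.* If $s_N=o(\log N)$, apply (3) with $k_0=\lceil\sqrt N\rceil$. Let $N\to\infty$ and then $\lambda\to\infty$. This proves the "if" part of (a). The upper bound in (b) is in Proposition 2.

For the lower bounds, take $G_t=(1-w_t)\delta_{a_1}+w_t\delta_{a_0}$. Divide time into $J$ blocks, each made of four intervals of length $\Delta=\lfloor N/(4J)\rfloor$. Let $w_t=w$ on the first interval of each block and $w_t=0$ on the third. With $w=1$, this can be done with $2J-1$ changes. With $w=(\Delta/N)^\beta$, linear interpolation gives a $\beta$-Hölder stream.

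For (a) and (b), it suffices to show that the risk is at least a constant times $w^2$ when $J=\lfloor c'\log N\rfloor$, for any fixed $c'>0$.

Fix $\delta<1/4$. Let $E$ be the event that, in every block, the average of $\psi_0^-(X_t)$ on the first interval is at least $(1-\delta)w$, and the average of $\psi_0^+(X_t)$ on the third is at most $\delta w$. By Hoeffding's inequality, $P_{\mathbf G}(E)\to1$.

Under the model, condition on the seats, centres and observations of the clients before $t$. Client $t$ has colour $0$ with probability $V_t/Z_t$, where
$$V_t=\alpha H(\text{colour }0)+W_{t-1}(\text{colour }0),\qquad Z_t=\alpha+W_{t-1}.$$
Both sequences are nondecreasing. Call a block *bad* if one of its two averages differs by more than $\delta w$ from the average of the corresponding conditional means. By Azuma's inequality, a block is bad with probability at most $2e^{-c\delta^2w^2\Delta}$, given the earlier blocks.

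On $E$, any other block contains times $t<t'$ with $V_t/Z_t\ge w/2$ and $V_{t'}/Z_{t'}\le2\delta w$. Hence $Z_{t'}\ge Z_t/(4\delta)$. But $Z_N/Z_1\le N^C$. For $\delta$ small enough in terms of $c'$, at least half of the blocks must therefore be bad on $E$. Thus
$$P(E)\le2^J\big(2e^{-c\delta^2w^2\Delta}\big)^{J/2}\le e^{-c''w^2N},$$
and (6) gives the claim.

For (c), take $J=1$, so that $w$ is bounded below. Let $E$ be the event that the average of $\psi_0^+$ on the first interval exceeds its average on the third by at least $w/2$. Again $P_{\mathbf G}(E)\to1$. An exchangeable law is unchanged if corresponding observations of the two intervals are swapped by independent fair coins. Hoeffding's inequality for these coins gives $P(E)\le e^{-c\Delta}$. Apply (6). ∎

Part (c) covers the DP and the Pitman–Yor process, with any parameters or hyperpriors. It also covers the partition law proportional to $\alpha^K\prod_k\Gamma(N_k)^r$, where $K$ is the number of clusters. The full conditionals of this law are those used in Algorithm 1 of [6], which treats each client as the last to arrive. That sampler therefore targets a model that cannot follow even one change. Dependence on the order of the data, which [1] reduces by shuffling, is necessary for our positive results.

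## 5 Use case: online clustering

Let $\Pi_t$ be the posterior law of the centre $\theta_t$ given $X_1,\dots,X_t$. An oracle who knows the current mixture would use $\Pi_t^*(d\theta)\propto\phi(X_t-\theta)G_t(d\theta)$. We compare centres because one topic may occupy many tables. Let $d_{\rm BL}$ be the bounded-Lipschitz distance.

**Proposition 5.** *Consider any sequence of streams and nonempty sets $I\subset\{1,\dots,N\}$ with $N\mathcal R(\mathbf G)/|I|\to0$. Then*
$$\frac1{|I|}\sum_{t\in I}\mathbb E_{\mathbf G}\,d_{\rm BL}(\Pi_t,\Pi_t^*)\to0.$$

*Proof.* Let $\hat G_t$ be the model's law of $\theta_t$ given the earlier observations. Then $\hat f_t=f_{\hat G_t}$, and $\Pi_t$ is the Bayes update of $\hat G_t$ by $X_t$. The expected divergence $\mathrm{KL}(f_{G_t}\|f_{\hat G_t})$, averaged over $I$, tends to zero.

By Markov's inequality, it suffices to prove the following. If $G_n$ is supported on $B$ and $\mathrm{KL}(f_{G_n}\|f_{G_n'})\to0$, then the expected distance between the updates of $G_n$ and $G_n'$ by $X\sim f_{G_n}$ tends to zero.

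Any subsequence has a further subsequence along which $G_n\to G$ weakly. Pinsker's inequality gives $f_{G_n'}\to f_G$ in $L^1$. Dividing characteristic functions by that of $\phi$ shows that $G_n'\to G$ weakly. For every value of $X$, both updates then converge weakly to the update of $G$. Dominated convergence finishes the proof. ∎

Consider the outbreak example of [1]. Suppose the mixture changes for the last $n$ observations, with $N^{0.55}\le n\le N/2$. Take $r=1-1/\sqrt2$. By Theorem 1, $N\mathcal R(\mathbf G)=o(n)$. On average over the outbreak, both prediction and the assignment of centres are therefore asymptotically those of the oracle.

The DP behaves differently. Take the stream that switches from $\delta_{a_1}$ to $\delta_{a_0}$ for the last $n$ steps. The swapping argument of Theorem 3(c), with intervals of length $n$, gives a total divergence of at least $cn$. The first $N-n$ observations account for only $O(\log N)$ of it, since the one-table partition has probability of order $N^{-\alpha}$ and locating its centre costs $O(\log N)$. The average prediction risk of the DP during the outbreak thus stays bounded away from zero.

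## 6 Conclusion

For Gaussian location mixtures with bounded true centres, the DP is the only member of the powered family $r\ge0$ that cannot follow a change. With a fixed concentration parameter and a fixed number $s\ge1$ of changes, an explicit intermediate power has a better worst-case rate than both the DP and the Uniform process. No sublinear seating rule improves on its exponent.

These statements concern the exact posterior. The partitions used in the upper bounds have very small prior probability, and we do not know whether an efficient sampler can attain the same rates. Unknown covariances, negative powers and the logarithm at $r=1/2$ also remain open.
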